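# Learning to Rank without an Arms Race: A Witness Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to rank $N$ agents over $T$ periods when every agent can pay to inflate his own reward signal. Li, Feng, and Chen showed that learning is possible in an approximate equilibrium in which agents with a common cost spend $\Theta(NT)$ on inflation. We show that inflation can be removed altogether. The key condition is substitution: a better rival in the top position takes more reward, by at least $\gamma$, from the agent below him. The cascade model has this property. For $N\ge5$, we construct a policy under which buying no inflation is the unique equilibrium and regret is $\mathcal O(N^2\gamma^{-2}\log T)$. The policy uses no payments and no trusted data. The result holds for private, heterogeneous costs as small as $1/T$ and for every common-prior information structure. Regret remains logarithmic when up to $(N-5)/2$ agents corrupt their signals with unlimited budgets.

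Two impossibility theorems delimit the result. Without substitution, private costs force linear regret under every policy; with it, the rate $\gamma^{-2}\log T$ is optimal for fixed $N$. Moreover, no policy that learns on our class of models makes honesty a dominant strategy.

*Key words:* sequential learning, ranking, strategic data manipulation, cascade model, full implementation, regret analysis

## 1. Introduction

We study a learner who repeatedly ranks agents and observes a noisy signal of each agent's reward. An agent may buy fake performance, such as fake orders on a retail platform, to obtain a better position later. The learner wants to display the agents in order of their true quality.

Li, Feng, and Chen (n.d.), henceforth LFC, formulate this problem with endogenous corruption budgets. They show that Experiment-Then-Commit (ETC) turns it into an all-pay contest. In an approximate equilibrium, better agents inflate more, so the learner finds the right ranking.

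This solution has three limitations. The agents spend $\Theta(NT)$, a constant fraction of the total reward. Inflation reveals quality because everyone buys it at the same price. Finally, the guarantee concerns one approximate equilibrium, and LFC show that exact pure equilibria may not exist.

This leads to our question: *can a learner discover the true ranking while giving no agent a reason to manipulate, even when manipulation is almost free?*

### 1.1. Overview of Main Results

LFC obtain parallel results for two reward models. In the first, an agent's reward depends on his quality and position. In the second, the cascade model, it also depends on who is above him. We show that the two models give opposite answers to our question.

Under cascade rewards, an agent's quality is visible in his rivals' signals, which he cannot inflate. Our policy, *Witness-Then-Commit* (WTC), evaluates each agent using only those signals. The difficulty is that the rivals are strategic too. A majority vote stops a lone manipulator, but it leaves open equilibria in which many agents manipulate together. We proceed in three steps.

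1. *Turning signals into reports.* A fixed experiment converts the signals of a few agents, called witnesses, into rankings of the other agents. A witness who does not inflate reports correctly with high probability, without needing to know anything.
2. *Auditing without a trusted party.* Witnesses whose reports are contradicted are moved down in small steps. Each step is decided by witnesses whom that step does not affect (Proposition 1).
3. *Eliminating inflation.* Backward induction over the audit shows that every equilibrium has zero budgets (Theorem 1) and logarithmic regret (Theorem 2).

For the cascade instance of LFC with fixed $N\ge7$, the comparison is as follows.

| | ETC (LFC) | WTC |
|---|---|---|
| Equilibrium | one approximate equilibrium | exact, pure, and unique |
| Inflation costs | common | private, any values $\ge 1/T$ |
| Spending on inflation | $\Theta(T)$ | $0$ |
| Regret | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |

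Our regret bound has a worse dependence on $N$; see Corollary 1.

### 1.2. Further Analysis and Extensions

*Substitution is necessary.* Consider the position-based model with private qualities. If costs are common and small, every policy incurs linear regret or linear spending. If costs are private too, regret itself is linear. The same argument shows that the rate $\gamma^{-2}\log T$ is optimal (Theorem 3).

*Dominant strategies are unattainable.* Even with substitution, a policy that makes honesty approximately dominant has linear regret on some instance (Theorem 4).

## 2. Literature Review

**Learning with corrupted or manipulated data.** Guarantees under adversarial corruption deteriorate with the corruption budget (Lykouris et al. 2018), including those for cascade models (Golrezaei et al. 2023, Xie et al. 2025). Feng et al. (2020) study self-interested arms with exogenous budgets, and LFC make the budgets endogenous. Immorlica et al. (2005) neutralize click fraud in advertising, where payments are available. To our knowledge, no earlier ranking policy makes zero inflation the unique equilibrium at vanishing cost without payments or verification.

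**Costly signaling.** Allocation based on an agent's own manipulable signal typically trades accuracy against waste; see Li and Qiu (2026) and Frankel and Kartik (2026). Theorem 3 combines the imitation argument of this literature with a bandit change of measure.

**Impartial mechanisms.** Judging an agent by his peers' reports is an established idea (Amorós et al. 2002, de Clippel et al. 2008, Bloch and Olckers 2022). Cembrano et al. (2023) aggregate rankings so that no agent affects his own *position*. This does not suffice here, because our agents care about the *set* of agents above them. Deterministic rules that protect this set cannot produce all rankings (Berga and Gjorgjiev 2014, Alcalde-Unzu et al. 2022). Theorem 4 carries that obstruction over to randomized learning policies and one-sided manipulation. Like the impossibility proof of Cembrano et al., it changes opinions about a single agent one voter at a time.

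**Full implementation.** We borrow two ideas from Abreu and Matsushima (1992): a chain of reports analyzed by induction, and a small reward determined by an agent's own report. Evidence and small lying costs are known to help implementation when the state is known to the agents. Ben-Porath and Lipman (2012) use transfers, Kartik et al. (2014) use separable punishments, and Ortner (2015) uses five agents and equilibrium refinements. Eliaz (2002) introduced faulty players. Our agents may be uninformed, their reports are noisy, and a demotion also affects everyone who is passed. The commitment rule in Section 4 is built to handle this last difficulty.

## 3. Model and the WTC Policy

### 3.1. Problem Setup

In each period $t\in[T]$, where $T\ge2$, the learner displays a ranking $\sigma_t$ of the agents $[N]$. Let $A_i(\sigma)$ be the set of agents above $i$ in $\sigma$.

**True reward.** An instance consists of a quality ranking $\sigma_*$ and functions $F_i:2^{[N]\setminus\{i\}}\to[0,1]$. Agent $i$ earns
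$$R^i_t=F_i(A_i(\sigma_t))+\epsilon^i_t,\qquad \mathbb E\,e^{s\epsilon_t^i}\le e^{s^2}\quad\text{for }|s|\le1.$$
Given the instance and $\sigma_t$, the period-$t$ reward vector is independent of everything determined before it. After rescaling, the noise condition covers sub-Gaussian and Poisson rewards.

**Observed signal.** At time 0, agent $i$ buys a budget $B^i\ge0$ at cost $c_iB^i$, where $c_i\ge0$. The learner observes $D^i_t=R^i_t+b^i_t$, where $b^i_t\ge0$ and $\sum_tb^i_t\le B^i$. The agent may randomize, and he may adapt $b_t^i$ to his own past signals and actions and to $\sigma_1,\dots,\sigma_t$. His payoff is $\sum_tR^i_t-c_iB^i$.

LFC do not include $\sigma_t$ in the agent's history. Our positive results hold under either timing. Our impossibility results use the agent's knowledge of the ranking on display.

**Information and equilibrium.** A set $Z$ of at most $f$ agents may be *faulty*. Faulty agents follow arbitrary strategies with arbitrary budgets; the other agents are *rational*. The instance, the costs, the set $Z$, and each agent's initial information are drawn from an arbitrary common prior. Each agent knows at least his own cost and whether he is faulty.

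An *equilibrium* is a Bayes–Nash equilibrium among the rational agents, given the faulty agents' strategies. Mixed Nash and correlated equilibria under complete information are special cases.

**Learner's objective.** Regret and expenditure are
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big[F_i(A_i(\sigma_*))-F_i(A_i(\sigma_t))\big],\qquad \mathcal E_T=\mathbb E\sum_{i\notin Z}c_iB^i.$$

### 3.2. Assumptions and the Clairvoyant Benchmark

As in both models of LFC, the clairvoyant ranks by quality.

**Assumption 1.** *The ranking $\sigma_*$ maximizes $\sum_iF_i(A_i(\sigma))$, and every rational agent $k$ satisfies:*

*(i) Monotonicity: $F_k(S)\ge F_k(S')$ whenever $S\subseteq S'$.*

*(ii) Substitution with gap $\gamma$: $F_k(\{j\})-F_k(\{i\})\ge\gamma$ whenever $i,j\ne k$ and $i$ is better than $j$.*

Position-based rewards depend on $S$ only through $|S|$ and have $\gamma=0$. Cascade rewards are proportional to $r_k\prod_{j\in S}(1-r_j)(1-\zeta)$, where $r_j$ is a purchase probability and $\zeta<1$ is an exit probability. They have $\gamma>0$ whenever the $r_j$ are positive and distinct. The learner knows only $N$, $T$, $f$, and a lower bound $\gamma>0$ on the gap.

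### 3.3. The Witness-Then-Commit Policy

Assume $N\ge m:=2f+5$, and fix any set $W$ of $m$ agents as *witnesses*. Set
$$L=m^2\binom{m-1}{2},\qquad n=\Big\lceil\frac{128(L+4)\log T}{\gamma^2}\Big\rceil,\qquad \tau=(L+1)m\Big[(N-1)n+\binom{N-1}2\Big].$$
If $\tau\ge T$, the policy displays one fixed ranking throughout. Otherwise it runs as follows, filling unspecified positions in index order.

> **Algorithm 1: Witness-Then-Commit**
>
> **Phase 1 (Experimentation).** For each block $\ell=0,\dots,L$, witness $k$, and agent $j\ne k$, display $j$ first and $k$ second for $n$ periods.
>
> At the end of the phase, let $X^\ell_{kj}$ be the average of $k$'s signal over these periods, plus an independent perturbation uniform on $[0,\gamma/4]$. The *report* $\rho^\ell_k$ ranks the agents $j\ne k$ by $X^\ell_{kj}$, smallest first, with ties broken by index.
>
> **Phase 2 (Bonus).** For each block $\ell$, witness $k$, and pair $\{i,j\}\subseteq[N]\setminus\{k\}$, use one period. Display first whichever of $i,j$ is ranked lower by $\rho_k^\ell$, and display $k$ second.
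>
> **Phase 3 (Commitment).** Compute $\bar\sigma$ from the reports by the rule in Section 4. Display it for the remaining $T-\tau$ periods.

A report is *correct* if it equals $\sigma_*$ with its author removed. A block is *sound* if every rational witness's report in that block is correct.

A correct report always places the weaker rival above its author in Phase 2. Hence
$$\text{correcting one of his reports raises a rational witness's expected Phase 2 reward by at least }\gamma.\tag{1}$$
This strict incentive matters because a budget, once bought, is free to spend.

## 4. The Commitment Rule

### 4.1. The Provisional Ranking

Let $d(\sigma)$ be the number of witnesses whose block-0 report disagrees with $\sigma$. Two distinct rankings $\sigma,\sigma'$ differ on some pair of agents. Each witness outside that pair disagrees with at least one of them, so
$$d(\sigma)+d(\sigma')\ge m-2=2f+3.$$
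Thus at most one ranking has $d(\sigma)\le f+1$, and pairwise majority finds it when it exists. Let $\sigma^0$ be that ranking, or the index order if there is none.

If $d(\sigma^0)\le f$, set $\bar\sigma=\sigma^0$. Otherwise, $\bar\sigma$ is the result of the following audit, started from $\sigma^0$.

### 4.2. The Audit

For a witness $k$, define an operation $\mathrm{Down}_k$ on rankings. If some witness is below $k$, let $h$ be the nearest one and move $k$ to just below $h$. Otherwise move $k$ to the last position. Applying $\mathrm{Down}_k$ a total of $m$ times puts $k$ last and preserves the order of the others.

The audit takes the witnesses $k$ one at a time, from top to bottom in $\sigma^0$. For each two-element set $C\subseteq W\setminus\{k\}$, it holds a *trial* on the charge that $\rho^0_k$ misorders
$$U_C=C\cup([N]\setminus W).$$
A trial consists of $m$ *hearings*, so there are $L$ hearings in total. The $\ell$th hearing uses block $\ell$.

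- The jury is $W\setminus(C\cup\{k,h\})$, where $h$ is the nearest witness currently below $k$, if any.
- Juror $j$ votes to convict if $\rho_j^\ell$ and $\rho^0_k$ order $U_C$ differently.
- If at least $f+1$ jurors vote to convict, $\mathrm{Down}_k$ is applied once.

**Proposition 1 (Correct reports are safe).** *Fix $\ell\in\{0,\dots,L\}$ and suppose blocks $\ell+1,\dots,L$ are sound. Let all other reports be arbitrary. If the report $\rho^\ell_j$ of a witness $j$ is replaced by the correct one, the new set $A_j(\bar\sigma)$ is contained in the old one.*

For a juror, a false conviction moves the defendant only one step, and that step does not pass him. A false acquittal can only keep the defendant above him. In block 0, a false report either leaves the committed ranking no better for its author or sends him below every correct reporter.

## 5. Performance Guarantees

Throughout this section, $N\ge2f+5$ and Assumption 1 holds almost surely with gap $\gamma>0$. The prior and the faulty agents' strategies are arbitrary.

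### 5.1. Equilibrium Guarantees

**Theorem 1 (Zero inflation is the unique equilibrium).** *Suppose every rational agent's cost is at least $1/T$. Under WTC:*

*(i) Zero budgets form an equilibrium. Each rational agent strictly prefers a zero budget even if he is told the instance.*

*(ii) In every equilibrium, every rational agent's budget is zero almost surely.*

*Proof sketch and key intuition.* By Proposition 1 and (1), a witness strictly prefers a correct report in block $L$. That block is therefore sound, which makes block $L-1$ sound, and so on down to block 0. Inflation can then help only when sampling noise has already spoiled a report. The perturbations in Phase 1 bound the chance of such help by a tiny multiple of the budgets, and this multiple is too small to repay their cost.

### 5.2. Regret Guarantees

**Theorem 2 (Regret in every equilibrium).** *For arbitrary nonnegative costs, every equilibrium under WTC satisfies*
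$$\mathcal R_T\le N(\tau+1)=\mathcal O\big((f+1)^9N^2\gamma^{-2}\log T\big),\qquad \mathcal E_T\le T^{-2}.$$

The bound depends on neither the costs nor the faulty agents' budgets.

**Remark 1.** If no lower bound on the gap is known, run WTC with a sequence $\gamma_T$ that decreases to zero arbitrarily slowly. For any fixed positive gap, both theorems apply for all large $T$, with $\gamma_T$ in place of $\gamma$.

## 6. Further Analysis and Extensions

### 6.1. The Cascade Reward Model

LFC take qualities $q^i=(i-1)/(N-1)$, purchase probabilities $q^i/N$, exit probability $1/N$, and Poisson arrivals with mean $\lambda N$.

**Corollary 1.** *In this model, let $N\ge7$ and let all costs be at least $1/T$. Run WTC with $f=1$ and $\gamma=\min\{1,\lambda\}/N^3$ on signals divided by $\max\{1,\lambda\}$. Zero inflation is the unique Nash equilibrium, and $\mathcal R_T=\mathcal O_\lambda(N^8\log T)$.*

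ETC has regret $\mathcal O(N\log(NT))$ under the profile of LFC. Its regret plus expenditure is linear in $T$, whereas that of WTC is logarithmic.

### 6.2. The Necessity of Substitution

**Theorem 3 (Lower bounds).** *Let $N\ge3$, $\Delta=1/(4N^2)$, $0\le\gamma\le\Delta/(2N)$, and $c>0$. There are two equally likely instances satisfying Assumption 1 with gap $\gamma$, with no faulty agents and with only agent 1 knowing the instance, for which the following holds. Consider either of these cases:*

*(a) all costs equal $c$, and $\Lambda:=\mathcal R_T+\mathcal E_T$;*

*(b) agent 1 instead has cost 1 in the instance where his quality is higher, and $\Lambda:=\mathcal R_T$.*

*Under every policy, every equilibrium satisfies:*

*(i) $\Lambda\ge\Delta^2T/96$, if $\gamma\le T^{-1/2}$ and $c\le\Delta/16$;*

*(ii) $\Lambda\ge\Delta\log T/(48\gamma^2)$, if $\gamma\ge T^{-1/3}$, $c=1/T$, and $T$ exceeds a constant depending only on $N$.*

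*For $\gamma=0$, both instances belong to the supermodular model of LFC.*

Part (i) shows that the spending induced by ETC is not a defect of that policy. With position-based rewards, private qualities, and cheap inflation, every policy that learns induces linear spending. Part (ii) shows that Theorem 2 has the optimal dependence on $\gamma$ and $T$ over the stated range, for fixed $N$ and the costs allowed in Theorem 1.

### 6.3. Dominant Strategies

Say that honesty is *$\varepsilon$-dominant* if, on every instance with gap $\gamma$ and against all strategies of the others, no agent can earn more than $\varepsilon T$ above his payoff from a zero budget.

**Theorem 4 (No learning in dominant strategies).** *For every $N\ge3$, there are $\gamma,\varepsilon>0$ with the following property. For every $T$ and every common cost $c\le\varepsilon$, any policy under which honesty is $\varepsilon$-dominant has regret at least $\varepsilon T$ on some instance with gap $\gamma$, even when nobody inflates.*

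The policy here may be adaptive and randomized. Thus Theorem 1 cannot be strengthened to dominant strategies on our class of models.

## 7. Concluding Remarks

When demand has substitution, the agents' signals contain enough information about one another to sustain learning without manipulation. Position-based rewards lack this information, and cheap manipulation by privately informed agents then has a linear cost.

Several questions remain. We have not optimized the dependence on $N$ or $f$, and we do not settle the case $N<5$. The uniqueness argument concerns exact equilibria. Like LFC, we assume that an agent observes and alters only his own signal, so public signals and sabotage require further work. Finally, Theorem 4 concerns the whole class in Assumption 1, and dominant strategies may be attainable in narrower parametric models.

## References

Abreu, D., H. Matsushima. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* **60** 993–1008.

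Alcalde-Unzu, J., D. Berga, R. Gjorgjiev. 2022. Impartial social rankings: Some impossibilities. Working paper.

Amorós, P., L. Corchón, B. Moreno. 2002. The scholarship assignment problem. *Games and Economic Behavior* **38** 1–18.

Ben-Porath, E., B. Lipman. 2012. Implementation with partial provability. *Journal of Economic Theory* **147** 1689–1724.

Berga, D., R. Gjorgjiev. 2014. Impartial social rankings. Working paper.

Bloch, F., M. Olckers. 2022. Friend-based ranking. *American Economic Journal: Microeconomics* **14**(2).

Cembrano, J., F. Fischer, M. Klimm. 2023. Impartial rank aggregation. arXiv:2310.13141.

de Clippel, G., H. Moulin, N. Tideman. 2008. Impartial division of a dollar. *Journal of Economic Theory* **139** 176–191.

Eliaz, K. 2002. Fault tolerant implementation. *Review of Economic Studies* **69** 589–610.

Feng, Z., D. Parkes, H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 3092–3101.

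Frankel, A., N. Kartik. 2026. How wasteful is signaling? arXiv:2601.14454.

Golrezaei, N., V. Manshadi, J. Schneider, S. Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71** 1171–1196.

Immorlica, N., K. Jain, M. Mahdian, K. Talwar. 2005. Click fraud resistant methods for learning click-through rates. *WINE*.

Kartik, N., O. Tercieux, R. Holden. 2014. Simple mechanisms and preferences for honesty. *Games and Economic Behavior* **83** 284–290.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, Q., Y. Feng, H. Chen. n.d. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

Li, Y., X. Qiu. 2026. Allocating resources under strategic misrepresentation. arXiv:2603.04173.

Lykouris, T., V. Mirrokni, R. Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*, 114–122.

Ortner, J. 2015. Direct implementation with minimally honest individuals. *Games and Economic Behavior* **90** 1–16.

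Xie, J., et al. 2025. Cascading bandits robust to adversarial corruptions. arXiv:2502.08077.

# Appendix

## A. Analysis of the Commitment Rule

**Proof of Proposition 1.** We use three facts.

(a) For $j\ne k$, the operation $\mathrm{Down}_k$ either leaves $A_j$ unchanged or removes $k$ from it. If $j$ is a juror at the current hearing, $A_j$ is unchanged, because the only witness that $k$ can pass is $h$.

(b) A juror lies outside $U_C$. If his report is correct, he therefore votes to convict exactly when the charge is true. A jury has at least $m-4=2f+1$ members, of whom at most $f$ are faulty. Hence a hearing with a sound block convicts exactly when the charge is true.

(c) Moving an agent $k$ to the last position maps $A_j$ to $A_j\setminus\{k\}$ if $k\neq j$, and to $[N]\setminus\{j\}$ if $k=j$. Both maps preserve inclusion.

*Case 1: $\ell\ge1$.* The replacement affects nothing before hearing $\ell$, including the choice of its defendant $k$, its charge, and its jury. We may assume that the audit runs and that the verdict at this hearing changes, since otherwise $\bar\sigma$ is unchanged. Then $j$ is a juror, and the verdict changes from wrong to right.

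Let $\sigma$ be the ranking before the hearing, and let $r$ be the number of later hearings in the same trial. By (b), those hearings are decided correctly.

- If the charge is false, the trial now ends at $\sigma$ instead of $\mathrm{Down}_k\sigma$. By (a), $A_j$ is the same.
- If the charge is true, the trial now ends at $\mathrm{Down}_k^{r+1}\sigma$ instead of $\mathrm{Down}_k^r\sigma$. By (a), $A_j$ weakly shrinks.

Each later trial puts its defendant last if its charge is true and does nothing otherwise. These defendants and charges are the same before and after the replacement. By (c), the inclusion persists to the end.

*Case 2: $\ell=0$.* Assume that the original report is incorrect, and let $H$ be the set of other witnesses with incorrect block-0 reports. All hearings are decided correctly. Every pair in $[N]\setminus\{k\}$ lies in some $U_C$ on which $k$ is tried. An audit therefore moves exactly the incorrect block-0 reporters to the bottom. Since defendants are taken from top to bottom, it preserves the provisional order among those reporters and among the remaining agents.

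Suppose the audit runs both before and after the replacement. Then
$$A_j(\bar\sigma_{\rm new})\subseteq[N]\setminus(H\cup\{j\})\subseteq A_j(\bar\sigma_{\rm old}).$$

Otherwise, one of the two report profiles has a ranking $\sigma^0$ with $d(\sigma^0)\le f$. In the other profile $d(\sigma^0)\le f+1$, so $\sigma^0$ is provisional in both. Whether or not an audit runs, the description above gives
$$A_j(\bar\sigma_{\rm new})\subseteq A_j(\sigma^0)\subseteq A_j(\bar\sigma_{\rm old}).\qquad\blacksquare$$

## B. Analysis of WTC (Theorems 1 and 2, Corollary 1)

If $\tau\ge T$, signals are ignored and both theorems are immediate. Assume $\tau<T$.

A rational agent's $N-1$ values $F_k(\{j\})$ are $\gamma$-separated in $[0,1]$, so $\gamma\le1/(N-2)$. It follows that $n\ge N$, which gives the order of $\tau$ used in Theorem 2. We also have $n\gamma\ge8$ and $T\ge4mn\ge4m/\gamma$.

Define the *organic* statistics and reports by using $R_t^k$ in place of $D_t^k$, with the same perturbations. We use the following notation.

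- $\mathcal F_0$ contains the draw from the prior and the budgets.
- $\mathcal B$ is the event that one of the $(L+1)m(N-1)$ averages of true rewards in Phase 1 differs from its mean by more than $\gamma/4$.
- $I_{\ell,k}$ is the event that witness $k$ is rational and $\rho^\ell_k$ differs from its organic version. Let $I_\ell=\bigcup_kI_{\ell,k}$ and $I=\bigcup_\ell I_\ell$.
- $\beta=\min\{1,\max_{k\in W\setminus Z}B^k\}$.

**Lemma EC.1.** *Outside $\mathcal B$, all organic reports of rational witnesses are correct. For every strategy profile,*
$$\mathbb P(\mathcal B\mid\mathcal F_0)\le T^{-2L-7},\qquad \mathbb P(\mathcal B\cap I\mid\mathcal F_0)\le T^{-2L-6}\beta.$$

*Proof.* Outside $\mathcal B$, noise and perturbations change the difference of two statistics by at most $3\gamma/4$. Assumption 1(ii) gives the first claim.

By the Chernoff bound with $s=\gamma/8$, each average deviates by more than $\gamma/4$ with probability at most $2e^{-n\gamma^2/64}\le2T^{-2L-8}$. There are at most $T/2$ averages, which proves the first inequality.

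Inflation raises each statistic of witness $k$ by an amount in $[0,B^k/n]$. It can change a report only if two of its organic statistics are within $B^k/n$ of each other. Condition on $\mathcal F_0$ and the true Phase 1 rewards, which together determine $\mathcal B$. Each perturbation has density $4/\gamma$, so a given pair is this close with probability at most $8B^k/(n\gamma)\le B^k$.

There are $(L+1)m\binom{N-1}2\le T$ such pairs. Hence $I$ has conditional probability at most $T\beta$, and the second inequality follows. $\blacksquare$

We compare an agent's strategies using the same initial information, private randomization, true Phase 1 rewards, and perturbations. The Phase 1 schedule is fixed, and agents do not see one another's signals. A deviation by $k$ therefore leaves everyone else's reports unchanged. Given the instance and all reports, his expected reward in Phases 2 and 3 is determined and lies in $[0,T]$.

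**Lemma EC.2.** *In every equilibrium, $\mathbb P(I)\le T^{-4}\,\mathbb E\beta$ and $\mathcal E_T\le T^{-2}\,\mathbb E\beta$.*

*Proof.* *Step 1: Withdraw inflation from one block.* For $0\le\ell\le L+1$, let
$$\pi_\ell=\mathbb P(\mathcal B\cap I)+\sum_{\ell'=\ell}^{L}\mathbb P(I_{\ell'}).$$
Fix a block $\ell$ and a witness $k$. Whenever $k$ is rational, let him keep his budget, inflate nothing in block $\ell$, and otherwise inflate exactly as he would have. This is feasible, because he observes his true rewards in block $\ell$ and can reconstruct his original history. The deviation replaces $\rho^\ell_k$ by its organic version and changes no other report.

Outside $I_{\ell,k}$, his payoff is unchanged. On
$$I_{\ell,k}\setminus\Big(\mathcal B\cup\bigcup_{\ell'>\ell}I_{\ell'}\Big),$$
the deviation corrects an incorrect report while all later blocks are sound. By Proposition 1 and monotonicity, he loses nothing in Phase 3. By (1), he gains at least $\gamma$ in Phase 2.

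The rest of $I_{\ell,k}$ has probability at most $\pi_{\ell+1}$, and there he loses at most $T$. Since the deviation is not profitable,
$$\gamma\big(\mathbb P(I_{\ell,k})-\pi_{\ell+1}\big)\le T\pi_{\ell+1}.$$
Summing over witnesses gives $\pi_\ell\le(1+2mT/\gamma)\pi_{\ell+1}\le T^2\pi_{\ell+1}$. By Lemma EC.1,
$$\mathbb P(I)\le\pi_0\le T^{2L+2}\pi_{L+1}\le T^{-4}\,\mathbb E\beta.$$

*Step 2: Withdraw the budget.* Let a rational witness $k$ deviate to a zero budget. His reports change only on $I$, so equilibrium requires
$$\mathbb E\big[c_kB^k\,\mathbb I\{k\notin Z\}\big]\le T\,\mathbb P(I)\le T^{-3}\,\mathbb E\beta.$$
A rational non-witness spends nothing, because his signals are ignored. Summing and using $m\le T$ completes the proof. $\blacksquare$

**Proof of Theorem 1.** For (i), a non-witness gains nothing from inflation. Consider a rational witness $k$, let all other rational agents choose zero, and condition on $\mathcal F_0$.

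Outside $\mathcal B$, correct $k$'s reports in the order $L,L-1,\dots,0$. At each step all later blocks are sound, so Proposition 1 and (1) show that his reward weakly increases. The resulting reports are those he would produce without inflation. Outside $I$, his inflation changes nothing.

Thus inflation can help him only on $\mathcal B\cap I$. By Lemma EC.1, its expected benefit is at most $T^{-2L-5}B^k$. This is less than $c_kB^k$ whenever $B^k>0$.

For (ii), the lower bound on costs and Lemma EC.2 give
$$T^{-1}\,\mathbb E\beta\le\mathcal E_T\le T^{-2}\,\mathbb E\beta.$$
Hence $\mathbb E\beta=0$ and $\mathcal E_T=0$. All rational agents' budgets are therefore zero almost surely. $\blacksquare$

**Proof of Theorem 2.** The expenditure bound follows from Lemma EC.2 and $\beta\le1$. Outside $\mathcal B\cup I$, block 0 is sound, so $d(\sigma_*)\le f$ and $\bar\sigma=\sigma_*$. The two lemmas give $\mathbb P(\mathcal B\cup I)\le1/T$. Each period contributes at most $N$ to regret, so $\mathcal R_T\le N\tau+N$. $\blacksquare$

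**Proof of Corollary 1.** Before rescaling, agent $k$'s reward is Poisson with mean
$$\lambda q^k\prod_{j\in S}(1-q^j/N)(1-1/N)\le\lambda.$$
The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives our noise condition after rescaling. Monotonicity is clear. The quality ranking is optimal by an adjacent exchange, as shown in the proof of Theorem 8 of LFC.

If $q^k>0$ and $q^i>q^j$, the unscaled substitution gap is
$$\lambda q^k(1-1/N)(q^i-q^j)/N\ge\lambda/N^3.$$
Treat the agent of quality zero as faulty and apply Theorems 1 and 2. That agent earns nothing under any ranking, so his unique best response is also a zero budget. $\blacksquare$

## C. The Lower Bounds (Theorem 3)

**Proof of Theorem 3.** *Step 1: Construct the instances.* Let $x_i=i$ for $i\ge2$. Let $x_1=3/2$ in instance $\mathrm{lo}$ and $x_1=5/2$ in instance $\mathrm{hi}$. A larger $x_i$ means higher quality. Use independent standard normal noise, and set
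$$F_i(S)=\frac{x_i(N-|S|)}{N^2}-\begin{cases}2\gamma x_j,&S=\{j\},\\0,&|S|\ne1.\end{cases}$$
The subtracted term is at most $\Delta$. Hence $F_i\in[0,1]$, and enlarging $S$ lowers $F_i$ by at least $\Delta$. The $x_i$ differ by at least $1/2$, so substitution holds with gap $\gamma$.

By adjacent exchanges, any ranking other than $\sigma_*$ loses at least $1/(2N^2)=2\Delta$ in the sum of the first terms. The subtracted term affects only one agent. Every such ranking therefore has regret at least $\Delta$. For $\gamma=0$, rewards are a product of quality and position, hence supermodular.

Let $Y$ count the periods in which agent 1 is not last, and let $V$ count those in which he is first. The quality ranking puts him last in $\mathrm{lo}$, and neither first nor last in $\mathrm{hi}$. Conditional on either instance, regret is at most $2\Lambda$. Thus
$$\mathbb E_{\rm lo}Y,\quad\mathbb E_{\rm hi}(T-Y),\quad\mathbb E_{\rm hi}V\ \le\ 2\Lambda/\Delta.\tag{EC.1}$$

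*Step 2: Let the low type imitate the high type.* In instance $\mathrm{lo}$, let agent 1 draw the high type's budget and add $T$ to it. In each period he inflates by $(F_1^{\rm hi}-F_1^{\rm lo})(A_1(\sigma_t))\in[0,1]$, and he runs the high type's strategy on top of this. Let $Q$ be the resulting law.

The expected cost is at most $2\Lambda+cT$ in case (a). In case (b), the high type pays unit cost and earns at most $T$, so his expected budget is at most $T$. The imitation then costs at most $2cT$.

Relative to being last in every period, imitation earns at least $\Delta\,\mathbb E_QY$, whereas equilibrium play earns at most $\mathbb E_{\rm lo}Y$. In both cases, equilibrium implies
$$\Delta\,\mathbb E_QY\le2\Lambda/\Delta+2\Lambda+2cT.\tag{EC.2}$$

*Step 3: Change the measure.* Compare $Q$ with the equilibrium law $P_{\rm hi}$ on the rankings, signals, and random seeds. Given the past, the signal distributions agree unless agent 1 is first. In that case, only the mean signal of the second agent differs, by $2\gamma$. The chain rule and (EC.1) give
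$$\mathrm{KL}(P_{\rm hi}\|Q)=2\gamma^2\,\mathbb E_{\rm hi}V\le4\gamma^2\Lambda/\Delta.$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Take $E=\{Y<T/2\}$, and apply Markov's inequality to (EC.1) and (EC.2). This yields
$$\exp\Big(-\frac{4\gamma^2\Lambda}{\Delta}\Big)\le\frac{24\Lambda}{\Delta^2T}+\frac{8c}\Delta.\tag{EC.3}$$

For (i), suppose $\Lambda\le\Delta^2T/96$. The left side is at least $e^{-\Delta/24}>3/4$ and the right side is at most $3/4$, a contradiction.

For (ii), if $\Lambda\ge T^{5/6}$, then $\Lambda\ge\gamma^{-2}(\log T)/6$ and we are done. Otherwise the right side of (EC.3) is at most $32\Delta^{-2}T^{-1/6}$, which is below $T^{-1/12}$ for large $T$. Taking logarithms proves the claim. $\blacksquare$

## D. Impossibility in Dominant Strategies (Theorem 4)

**Proof of Theorem 4.** Noise is independent and standard normal. We use small positive constants $h$, $\alpha\le1/(N+1)$, $\eta\le1/4$, and $\varepsilon$, chosen in Step 3. Put
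$$\omega=\frac1{3N^2},\qquad\kappa=\frac{\eta\,\omega^{2N}}{3N},\qquad\gamma=\kappa\alpha.$$

*Step 1: Construct the types.* State $s=0$ has quality order $1,2,\dots,N$, best first. State $s=1$ has order $2,\dots,N,1$. Let $r^s(j)=j$ for $j\ge2$, and let $r^0(1)=1$ and $r^1(1)=N+1$.

A *type* of agent $k$ consists of a state $s$ and a number $\xi(S)\in[0,1]$ for each $S\subseteq[N]\setminus\{k\}$ with $|S|\ge2$. Define
$$u^{s,\xi}(S)=3(N-|S|)+\begin{cases}0,&S=\emptyset,\\ \alpha r^s(j),&S=\{j\},\\ \xi(S),&|S|\ge2.\end{cases}$$
This function lies in $[0,3N]$ and drops by at least 2 when $S$ is enlarged.

Let $w_1^s=\omega^N$. For $k\ge2$, let $w_k^0=\omega^{N+k}$ and $w_k^1=\omega^{k-1}$. We identify the type with the function
$$g_k=\frac{\eta\,w_k^s}{3N}\,u^{s,\xi}\in[0,\eta].$$
Agent 1's function does not depend on $s$.

Suppose all agents have the same state $s$, and let $F_k=y_k+g_k$ with constants $y_k\in[0,3/4]$. Monotonicity holds, and so does substitution with gap $\gamma$.

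In a ranking other than the quality order, let $k$ be the best misplaced agent. His set $A_k$ strictly grows, so he loses at least $2\eta w^s_k/(3N)$. Better agents are unaffected. Worse agents gain at most $N\eta\omega w^s_k=\eta w^s_k/(3N)$ in total. Thus $F$ satisfies Assumption 1, and every wrong ranking has regret at least $\kappa$.

*Step 2: Obtain two-sided incentive constraints.* For any profile of functions $G$, run the policy on signals $G_k(A_k(\sigma_t))$ plus noise. Let $\mu_k(G)$ be the law of $A_k(\sigma_t)$ at a uniformly random period. For a profile of types $g$, possibly with different states, let
$$\nu_k(g)=\mathbb E_y\,\mu_k(y+g),\qquad y\text{ uniform on }[1/4,3/4]^N.$$

Let $g'$ differ from $g$ only in $k$'s type, and fix $y$. Consider an instance in which $F_k=y_k+g_k$, while the other agents have types with $k$'s state and constants zero. Their mean rewards are at most $1/4$, so they can inflate to present the functions $y_j+g_j$. Agent $k$ can inflate to present $y_k+\eta+g_k'$ at cost at most $\varepsilon T$. Since honesty is $\varepsilon$-dominant,
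$$\big\langle g_k,\ \mu_k(y+g)-\mu_k(y+\eta e_k+g')\big\rangle\ge-2\varepsilon,$$
where $e_k$ is the $k$th unit vector.

Now average over $y$. Shifting $y_k$ by $\eta$ changes its law by $2\eta$ in total variation, and $0\le g_k\le\eta w_k^s$. Let $u$ and $u'$ be the functions $u^{s,\xi}$ of the two types. Dividing by $\eta w_k^s/(3N)\ge\kappa$ gives
$$\langle u,\nu_k(g)-\nu_k(g')\rangle\ge-\theta,\qquad\theta:=2\varepsilon/\kappa+6N\eta.$$
Adding the same inequality with the two types exchanged,
$$\langle u'-u,\ \nu_k(g')-\nu_k(g)\rangle\ge-2\theta.\tag{EC.4}$$

*Step 3: Change one agent's state.* For $S\ni1$, give the agents in $S\setminus\{1\}$ state 1 and the others state 0. Let $P_S$ be the law of the ranking at a uniformly random period, averaged over $y$ and over independent uniform values of all the $\xi$'s. We claim that for $k\notin S$,
$$P_{S\cup\{k\}}(A_k=S)\ge P_S(A_k=S)-\delta,\qquad \delta:=h+\frac{2\theta+\alpha N}h+\frac{2\theta}\alpha.\tag{EC.5}$$

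If $S=\{1\}$, apply (EC.4) to $u=u^{0,\xi}$ and $u'=u^{1,\xi}$. They differ only at $\{1\}$, by $\alpha N$. The probability of $A_k=S$ therefore falls by at most $2\theta/\alpha$.

If $|S|\ge2$, take $u=u^{0,\xi}$ with $\xi(S)\le1-h$. Let $u'=u^{1,\xi'}$, where $\xi'$ is $\xi$ with coordinate $S$ increased by $h$. Then (EC.4) gives
$$\nu_k(g')(S)\ge\nu_k(g)(S)-(2\theta+\alpha N)/h.$$
Integrate over $\xi$. The excluded values have probability $h$, and the translation $\xi\mapsto\xi'$ preserves volume. Averaging over the other agents' $\xi$'s proves (EC.5).

Choose $h$, then $\alpha$, then $\eta$, and finally $\varepsilon\le\kappa/4$, each small enough that $N2^N\delta\le1/2$. These choices depend only on $N$.

*Step 4: Sum over the sets at the top.* For $1\le p<N$, define
$$a_p=\sum_{S\ni1,\ |S|=p}P_S(S\text{ occupies the first }p\text{ positions}),$$
and let $a_N=P_{[N]}(\text{agent 1 is not last})$.

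The event that a proper subset $S$ occupies the first positions is the disjoint union of the events $\{A_k=S\}$ over $k\notin S$. Apply (EC.5) to each of them, and group the resulting terms by $S'=S\cup\{k\}$.

For fixed $S'$, the events $\{A_k=S'\setminus\{k\}\}$ with $k\in S'\setminus\{1\}$ are disjoint. Each implies that $S'$ occupies the first positions and that agent 1 is not last. Hence $a_p$ is at most $a_{p+1}$ plus $\delta$ for each pair $(S,k)$ used. There are at most $N2^N$ pairs in total, so $a_1\le a_N+1/2$. Equivalently,
$$P_{\{1\}}(\text{agent 1 is not first})+P_{[N]}(\text{agent 1 is not last})\ge\tfrac12.$$

The laws $P_{\{1\}}$ and $P_{[N]}$ are averages over uninflated instances in states 0 and 1, respectively. On some such instance, the policy therefore displays a wrong ranking in at least $T/4$ periods in expectation. Its regret there is at least $\kappa T/4\ge\varepsilon T$. $\blacksquare$
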